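\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\CR}{\hat\Sigma^{\mathtt{CR}}}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{How Many Controls Can Cluster-Robust\\ Standard Errors Absorb?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bias that many controls induce in clustered standard errors can be corrected by inverting a Khatri--Rao square of the annihilator matrix, as in D'Adamo (2018). The theory of this correction assumes that the inverse exists and is bounded. We ask how many controls a given set of clusters can support before these assumptions fail. For $n$ observations in clusters of sizes $n_1\ge n_2\ge\cdots$, the answer is $K^*=n-\max\{n_1+n_2,(\sum_g n_g^2)^{1/2}\}$. With more than $K^*$ controls the matrix is singular for every design. With at most $K^*-\epsilon n$ controls that contain independent sub-Gaussian noise, its inverse is bounded by a constant with probability approaching one, whatever the number and sizes of the clusters. For $G$ equal clusters the critical ratio of controls to observations is therefore $1-\max\{2/G,1/\sqrt G\}$. We also give the exact finite-sample condition for generic invertibility, and we prove the row-sum bound that D'Adamo observed in simulations with independent controls.
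\end{abstract}

\section{Introduction}

Applied researchers who report clustered standard errors make two choices in the name of robustness. They add controls to guard against confounding, and they cluster at a coarse level to guard against dependence. Each control removes a dimension from the residuals, while each enlargement of the clusters adds covariances that the residuals have to reveal. The two choices must therefore come into conflict at some point.

Consider the regression
\begin{equation}\label{model}
y_i=\beta x_i+\gamma'w_i+u_i,\qquad i=1,\dots,n,
\end{equation}
with $K$ controls $w_i$ and errors that are independent across $G$ clusters. D'Adamo (2018) shows that the variance estimator of Liang and Zeger (1986) is in general inconsistent when $K/n$ does not vanish. He repairs it with a correction matrix $\kappa$, the inverse of a matrix $A$ built from the controls and the clusters. His consistency theorem, stated for clusters of bounded size, assumes that $\kappa$ exists and has bounded absolute row sums. The evidence for these assumptions is numerical.

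This paper locates the point at which the correction breaks down. We first show that $A$ is invertible for generic controls exactly when the cluster sizes satisfy two inequalities. Our main result is that, for controls with an idiosyncratic random component, the same inequalities govern stability: once they hold with any fixed proportional margin, the operator norm of $\kappa$ is bounded by a constant. On the scale $K/n$ there is thus no intermediate range in which the correction exists but amplifies noise without bound. The result covers every partition, including a fixed number of clusters with sizes proportional to $n$. That is the hard case, since $A$ then has of order $n^2$ rows and is generated by only of order $n^2$ random variables.

These findings belong to the literature on unbiased variance estimation that starts with Hartley, Rao and Kiefer (1969) and Rao (1970). For independent errors, Cattaneo, Jansson and Newey (2018) control the inverse by diagonal dominance, which requires $K/n<1/2$. Dobriban and Su (2018) find the exact condition for generic invertibility in that case, and bound the eigenvalues for random designs with $K/n<1/2$. Under clustering, matrices of the same form appear in Boot, Niccodemi and Wansbeek (2023) and in Chen (2026), who records the necessary dimension count. Koles\'ar, Min, Wang and Zhang (2026) describe general sufficient conditions for invertibility as unknown. Like Anatolyev and Ng (2026), they use leave-out corrections, which give up invariance to $\gamma$. The closest paper is Jing and Mikusheva (2026). They show that a generalized inverse always yields an unbiased estimator under the null, and prove consistency under a lower bound on the nonzero eigenvalues of $A$, which they verify for locally connected two-way fixed effects designs. We establish such a bound for random controls, over the whole range of $K/n$ in which $A$ can be invertible.

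The paper also relates to work on tensor products of generic or random subspaces. The part of our invertibility criterion that concerns symmetric matrices is equivalent to a theorem of Carlini, Catalisano and Geramita (2009) on quadrics containing linear spaces. Invertibility of $A$ also needs a skew-symmetric counterpart, and we prove the two together by a dimension count in the same spirit as theirs. Such algebraic statements give no control of conditioning. Bhaskara, Evert, Srinivas and Vijayaraghavan (2024) bound the least singular values of tensor lifts of perturbed matrices by inverse polynomials in the dimension. The bound needed here, and proved below, is a constant.

Section 2 sets out the framework and Section 3 the assumptions. Section 4 states the results, Section 5 evaluates them in D'Adamo's designs, and Section 6 concludes. The proofs are in the Appendix.

\section{Framework and Motivation}

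Let $\cT_1,\dots,\cT_G$, $G\ge2$, partition the sample into clusters of sizes $n_1\ge\dots\ge n_G$, and put $L=\sum_g n_g^2$. The $n\times K$ matrix of controls $W$ has full column rank. Its annihilator $M$ has rank $r=n-K$. All of these may depend on $n$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_\infty$ for the largest absolute row sum.

Let $\hat v=Mx$, let $\hat u$ be the OLS residuals from \eqref{model}, and let $\Omega=\E[uu'\mid x,W]$. Inference on $\beta$ requires an estimate of $\Sigma=\hat v'\Omega\hat v/n$. Denote by $E_g$ the coordinate projection on $\cT_g$, by $\bd(B)=\sum_gE_gBE_g$ the block-diagonal part of $B$, and by $\cD$ the $L$-dimensional space of block-diagonal matrices, symmetric or not. If $S$ selects the within-cluster pairs, then $A=S'(M\otimes M)S$ is the matrix of the map $D\mapsto\bd(MDM)$ on $\cD$. D'Adamo's estimator is
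\[
\CR=n^{-1}\langle\kappa\bd(\hat v\hat v'),\hat u\hat u'\rangle,\qquad\kappa=A^{-1}.
\]
Since
\begin{equation}\label{form}
\langle D,AD\rangle=\|MDM\|_F^2,
\end{equation}
$\kappa$ exists when no within-cluster covariance pattern is erased by partialling out the controls, and is bounded when none is nearly erased.

The norm of $\kappa$ bounds the variance inflation caused by the controls. Suppose that $\beta$ is known, $u\sim\cN(0,I)$ and $D\in\cD$ is symmetric. The estimator $u'M(\kappa D)Mu$ of $\langle D,\Omega\rangle$, which is unbiased for every block-diagonal $\Omega$, has variance $2\langle D,\kappa D\rangle$. The infeasible estimator $u'Du$ has variance $2\|D\|_F^2$.

With $P=I-M$, expanding \eqref{form} gives $\|D\|_F^2-\|PD\|_F^2-\|DP\|_F^2+\|PDP\|_F^2$, so that $\lambda_{\min}(A)\ge1-2\max_g\|E_gPE_g\|$. This elementary bound is empty once $K\ge n/2$. We will show that the actual limit is
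\begin{equation}\label{kstar}
K^*=n-\max\{n_1+n_2,\ \sqrt L\}.
\end{equation}

\begin{example}[Equal clusters]\normalfont
Here $K^*/n=1-\max\{2/G,1/\sqrt G\}$. This is $1/3$ for three clusters, $1/2$ for four, about $0.68$ for ten and about $0.86$ for fifty. For $G\ge4$ the condition $K<K^*$ reads $G(1-K/n)^2>1$.
\end{example}

\begin{example}[No dominant cluster]\normalfont
If $n_1/n\to0$, then $L\le n_1n$ gives $K^*/n\to1$. Every ratio $K/n$ bounded away from one is then subcritical, however fast the clusters grow.
\end{example}

\begin{example}[Two large clusters]\normalfont
If two clusters each hold a fifth of the sample and the others have size $o(n)$, the first term in the maximum binds and $K^*/n\to0.6$. Counting parameters alone would suggest $0.72$.
\end{example}

\section{Assumptions}

Our first theorem is algebraic and needs no sampling assumptions. The other results use one or more of the following.

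\begin{assumption}\label{a1}
$W=W^0+\Xi$, where $W^0$ is nonrandom with $\|W^0\|=O(\sqrt n)$, and the entries of $\Xi$ are independent with mean zero, variance one and uniformly bounded sub-Gaussian norms. As an exception, the first column of $W$ may be an intercept.
\end{assumption}

\begin{assumption}\label{a2}
$K\ge2$ and $\limsup K/n<1$.
\end{assumption}

\begin{assumption}\label{a3}
$\hat v\ne0$. Given $(x,W)$, the cluster error vectors $u_g$ are independent with mean zero. For constants $c,C>0$ and all unit vectors $a$, $\E[(a'u_g)^2\mid x,W]\ge c$ and $\E[(a'u_g)^4\mid x,W]\le C$.
\end{assumption}

Assumption \ref{a1} lets the controls be discrete, and lets their systematic part $W^0$ be aligned with the clusters in any way that respects the norm bound. Since $M$ depends only on the column space of $W$, it is enough that the assumption hold after an invertible linear transformation of the controls. We call the design \emph{centered} if $W^0$ vanishes apart from the intercept. The uniform and binary designs in Section 5.1 of D'Adamo (2018) are centered after such a transformation. Polynomial series and fixed effect dummies are not covered. Assumption \ref{a3}, which is the moment condition of Jing and Mikusheva (2026), is used only in Corollary \ref{cor}.

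\section{Main Results}

We begin with existence.

\begin{theorem}\label{t1}
If
\begin{equation}\label{C}
n_1+n_2\le r\qquad\text{and}\qquad\sum_{g=1}^G n_g(n_g+1)\le r(r+1),
\end{equation}
then $A$ is invertible for Lebesgue-almost every $W$. If \eqref{C} fails, then $A$ is singular for every $W$ of rank $K$.
\end{theorem}

The first inequality says that enough observations remain to fit the controls after any two clusters are deleted. The second compares the number of unknown covariances with the number of residual second moments. For singleton clusters the theorem reduces to that of Dobriban and Su (2018).

The next theorem is our main result. It places no restriction on the partition.

\begin{theorem}\label{t2}
Let Assumption \ref{a1} hold.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ there is a constant $C$, depending only on $\epsilon$ and the bounds in Assumption \ref{a1}, such that if $K\le K^*-\epsilon n$ for all large $n$, then
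\[
\Prob[A\text{ is invertible and }\|\kappa\|\le C]\to1.
\]
\item[(b)] If the design is centered, Assumption \ref{a2} holds and $\liminf(K-K^*)/n\ge0$, then $\lambda_{\min}(A)\to0$ in probability.
\end{enumerate}
In particular, for centered designs satisfying Assumption \ref{a2},
\[
\|\kappa\|=O_p(1)\quad\Longleftrightarrow\quad\limsup\,(K-K^*)/n<0.
\]
\end{theorem}

The proof of (a) has two stages. Theorem \ref{t1} supplies one invertible design of fixed size with approximately the right proportions. A determinant inequality turns this single example into the statement that only a small fraction of the eigenvalues of the large random matrix can be close to zero. We apply that statement to the sample with a few observations held out. We then show that restoring those observations removes all the small eigenvalues. Neither stage requires a formula for the limiting spectrum.

The step from an eigenvalue bound to inference follows Jing and Mikusheva (2026, Theorem 1). Let $h_n=\sum_g\|E_g\hat v\|^4/\|\hat v\|^4$.

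\begin{corollary}\label{cor}
Let Assumptions \ref{a1} and \ref{a3} hold, with $\limsup(K-K^*)/n<0$. On an event that depends only on $W$ and has probability approaching one,
\[
\E\big[(\CR/\Sigma-1)^2\mid x,W\big]\le Ch_n .
\]
If also $h_n\to0$ in probability, then $\|\hat v\|^2(\hat\beta-\beta)/(n\CR)^{1/2}\to_d\cN(0,1)$.
\end{corollary}

Under normality, $h_n$ is also the order of the relative mean squared error of the infeasible estimator that uses the true errors. Below the threshold the controls therefore cost at most a constant factor, however $x$ is related to $W$. Since $h_n\ge1/G$, the condition for normal inference still requires $G\to\infty$.

\begin{remark}\normalfont
A generalized inverse does not get around the second inequality in \eqref{C}. Suppose that it fails and the first holds. By Proposition 3.1 of Carlini, Catalisano and Geramita (2009), no nonzero quadratic form on $\mathbb R^r$ vanishes on generic subspaces of dimensions $n_1,\dots,n_G$. By duality, for almost every $W$, each symmetric $B=MBM$ equals $MDM$ for some symmetric $D\in\cD$. Taking $B=\hat v\hat v'$ shows that the Moore--Penrose version of $\CR$ equals $(\hat v'\hat u)^2/n=0$. Moreover, Gaussian errors with covariances $I$ and $I+tD$, for small $t\ne0$, give the same distribution of $\hat u$ and different values of $\Sigma$. We make no such claim when the first inequality fails.
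\end{remark}

\subsection{Absolute row sums}

D'Adamo's condition on $\kappa$ is stated in the stronger norm $\|\cdot\|_\infty$. For bounded clusters it follows from Theorem \ref{t2} and a bound on the off-diagonal entries of $M$.

\begin{theorem}\label{t3}
Let Assumptions \ref{a1} and \ref{a2} hold with a centered design, and let $n_1=O(1)$. Then $A$ is invertible with probability approaching one and $\|\kappa\|_\infty=O_p(1)$.
\end{theorem}

Both high-level conditions in Theorem 3 of D'Adamo (2018) therefore hold in his designs with independent controls whenever $\limsup K/n<1$. Diagonal dominance is not needed.

\section{Numerical Illustration}

The ratio $L/r^2$ matters well before it reaches one. Let $x$ and $u$ be independent $\cN(0,I)$ vectors, and fix any $W$ for which $A$ is invertible. Put $v=\hat v/\|\hat v\|$. Then $\CR/\Sigma=\hat u'B\hat u$, where $B$ is the orthogonal projection of $vv'$ on $\{MDM:D=D'\in\cD\}$. This space has dimension $(L+n)/2$ and contains $M$, so $\tr B=1$ and $\E[\hat u'B\hat u\mid x]=1-\|B\|_F^2$. For an orthonormal basis $(B_i)$ of the space, $\E(v'B_iv)^2=\{2+(\tr B_i)^2\}/\{r(r+2)\}$ and $\sum_i(\tr B_i)^2=r$. Hence
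\begin{equation}\label{bias}
\E[\CR/\Sigma]=1-\frac{L+n+r}{r(r+2)}.
\end{equation}

The table evaluates \eqref{C} and \eqref{bias} for $n=700$ and equal clusters. Its last two rows are the Monte Carlo biases reported by D'Adamo (2018). His errors are heteroskedastic and dependent, so \eqref{bias} is only a benchmark for them.

\begin{center}
\begin{tabular}{lrrrrrr}
\toprule
Number of clusters & 175 & 70 & 35 & 10 & 5 & 4\\
\midrule
Largest $K$ allowed by \eqref{C} & 641 & 612 & 579 & 477 & 386 & 349\\
\midrule
Downward bias (\%) at $K=281$\\
\quad Formula \eqref{bias} & 2.2 & 4.6 & 8.6 & 28.4 & 56.2 & 70.1\\
\quad Reported, binary controls & 2.5 & 6.0 & 13.9\\
\quad Reported, uniform controls & 6.2 & 10.3 & 9.5\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

A partition into clusters can support $K^*$ controls, up to a term of smaller order than $n$. Above that number the correction matrix does not exist. Below it the matrix is bounded for controls with idiosyncratic variation, and the corrected variance estimator is as accurate as its infeasible counterpart up to a constant. Our proof does not give a useful value for that constant, or the rate at which it diverges near the threshold. The corresponding threshold under multi-way clustering also remains open.

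\appendix
\section*{Appendix}

Section \ref{sA} lists the published results that we use and states four lemmas. Section \ref{sB} proves the main results and Section \ref{sC} proves the lemmas. The proof of Theorem \ref{t1} uses none of the lemmas. Constants $c,C>0$ may change from line to line. Unless stated otherwise they depend only on $\epsilon$ and the bounds in the assumptions; in particular they do not depend on the parameter $\delta$ below. Projections are orthogonal, $F^\perp=I-F$, and w.p.a.1 means with probability approaching one.

\section{Technical Lemmas}\label{sA}

In the following facts, $\xi$ is a vector with entries as in Assumption \ref{a1} and $z$ is a standard Gaussian vector.

\begin{enumerate}
\item[(F1)] For nonrandom $T$ and $b$, $\Prob[\|T\xi-b\|<\|T\|_F/2]\le2\exp(-c\|T\|_F^2/\|T\|^2)$ (Rudelson and Vershynin, 2013, Corollary 2.4).
\item[(F2)] Let $X$ be a centered jointly Gaussian matrix with at most $n$ rows and columns. Put $\sigma^2=\max\{\|\E XX'\|,\|\E X'X\|\}$ and $\nu^2=\|\mathrm{Cov}(\mathrm{vec}X)\|$. Then $\E\|X\|\le C(\sigma+\nu\log^{3/2}n)$ (Bandeira, Boedihardjo and van Handel, 2023, Theorem 1.2, applied to the symmetric dilation).
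\item[(F3)] If $p$ is a seminorm with $\E p(z)\le w$, the Euclidean ball of radius $R$ is covered by at most $\exp(Cw^2R^2/t^2)$ $p$-balls of radius $t$ (the dual Sudakov inequality; Ledoux and Talagrand, 1991, Section 3.3).
\item[(F4)] A normalized real or complex Wigner matrix, whose independent entries have mean zero, variance one and uniformly bounded moments of each order, is asymptotically semicircular and free from any uniformly bounded family of nonrandom Hermitian matrices that has a joint limit distribution (Anderson, Guionnet and Zeitouni, 2010, Theorem 5.4.5). Thus normalized traces of words converge in probability to limits that do not depend on the law of the entries.
\item[(F5)] For a bounded set $\mathcal S$, with probability at least $1-2e^{-t^2}$, $\sup_{s\in\mathcal S}|s'\xi|\le C(\E\sup_{s\in\mathcal S}|s'z|+t\sup_{s\in\mathcal S}\|s\|)$ (Talagrand's comparison inequality; Vershynin, 2018, Section 8.6).
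\end{enumerate}

Assumption \ref{a1} is maintained in the lemmas. We fix $C_0$ with $\Prob[\|W\|>C_0\sqrt n]\le2e^{-n}$ (Vershynin, 2018, Theorem 4.4.5). The first lemma collects routine lower bounds.

\begin{lemma}\label{l1}
Let $\Gamma$ consist of $k\ge\epsilon n$ given rows of $W$.
\begin{enumerate}
\item[(a)] For nonrandom $U\in\mathbb R^{K\times q}$ with $U'U\succeq I_q$,
\[
\Prob\big[\|\Gamma\|\le C_0\sqrt n,\ \|\Gamma U\|_F\le c\sqrt{nq}\big]\le2e^{-cnq}.
\]
\item[(b)] Given a subspace of dimension at most $cn$, with probability at least $1-Ce^{-cn}$ we have $\|\Gamma a\|\ge c\sqrt n\|a\|$ for all $a$ in it.
\item[(c)] If $k\ge K+\epsilon n$, the conclusion of (b) holds for the whole of $\mathbb R^K$.
\end{enumerate}
\end{lemma}

The second lemma shows that small eigenvalues are rare. The use of a determinant bound for this purpose goes back at least to L\"uck (1994).

\begin{lemma}\label{l2}
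Suppose that $n_G\ge\epsilon n$ and $K\le K^*-\epsilon n$. For every $\delta>0$ there is $\eta\in(0,1)$, depending only on $\delta$, $\epsilon$ and the bounds in Assumption \ref{a1}, such that w.p.a.1 $A$ has at most $\delta n^2$ eigenvalues below $\eta^2$.
\end{lemma}

The third lemma is a form of Talagrand's ellipsoid theorem (Talagrand, 2014, Section 4.1). We include a proof, based on his argument, of the version that we need.

\begin{lemma}\label{l3}
Let $p\le\|\cdot\|$ be a seminorm on a finite-dimensional Euclidean space, with $\E p(z)\le w$ and $w\ge1$. There are countable families of points $\cN_j$, $j\ge0$, and costs $H_j\ge0$ with $\sum_{b\in\cN_j}e^{-H_j(b)}\le1$, such that every $B$ with $\|B\|\le1$ has approximants $B_j\in\cN_j$ satisfying
\[
p(B-B_j)\le2^{-j},\qquad\sum_{j\ge0}4^{-j}H_j(B_j)\le Cw^2 .
\]
\end{lemma}

The fourth lemma shows that a few fresh rows control every member of a small linear family of matrices, outside a small fixed set of directions. It is related in spirit to Amsel et al.\ (2025), who learn a member of a $d$-dimensional family from about $\sqrt d$ matrix--vector products, up to logarithmic factors. Here no logarithmic loss can be afforded.

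\begin{lemma}\label{l4}
Let $\Gamma$ be as in Lemma \ref{l1} and let $\delta>0$ be sufficiently small. Let $\Phi$ be a nonrandom linear map from a Euclidean space $\cH$ of dimension at most $\delta n^2$ into $\mathbb R^{K\times n}$, with $\|\Phi(B)\|_F\le\|B\|$. There is a nonrandom projection $F$ of rank at most $\sqrt\delta\,n$ such that, for $n\ge n_0(\delta)$ and with probability at least $1-Ce^{-cn}$,
\[
\|\Phi(B)F^\perp\|_F\le Cn^{-1/2}\|\Gamma\Phi(B)\|_F+C\delta^{1/4}\|B\|\qquad\text{for all }B\in\cH .
\]
\end{lemma}

\section{Proof of Main Results}\label{sB}

\subsection{Proof of Theorem \ref{t1}}

\emph{Necessity.} If $n_1+n_2>r$, there are vectors $a,b$, not both zero and supported on $\cT_1,\cT_2$ respectively, with $Ma=Mb$. Then $D=aa'-bb'\ne0$ and $MDM=0$. If the second inequality fails, $D\mapsto MDM$ sends the symmetric elements of $\cD$ into a space of smaller dimension.

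\emph{An arithmetic consequence of \eqref{C}.} Let $e\in\{1,-1\}$. For an integer $0\le\sigma\le n_2$ put $a_g=(n_g-\sigma)_+$ and $\rho=r-2\sigma$. We claim that
\begin{equation}\label{arith}
\sum_ga_g(a_g+e)\le\rho(\rho+e).
\end{equation}
For $e=1$ it suffices, by induction, to show that \eqref{C} with $n_2\ge1$ implies \eqref{C} for sizes $(n_g-1)_+$ and $r-2$. The first inequality is clear. The second reads $\sum n_g(n_g-1)\le(r-1)(r-2)$. If $\sum n_g\ge2r-1$, subtract $2\sum n_g$ from the second inequality in \eqref{C}. If $\sum n_g\le2r-2$ and $n_1\le r/2$, the sum is at most $(2r-2)(r/2-1)$. If $\sum n_g\le2r-2$ and $n_1>r/2$, it is at most
\[
n_1(n_1-1)+(2r-2-n_1)(r-1-n_1)=(r-1)(r-2)-(r-1-n_1)(2n_1-r).
\]
This proves the case $e=1$. The case $e=-1$ follows by subtracting $2\sum a_g$ when $\sum a_g\ge\rho$, and is immediate otherwise.

\emph{Sufficiency.} Assume \eqref{C}. Consider complex pairs $(Z,D)$ such that $Z$ is $r\times n$, the columns of $Z$ indexed by $\cT_1$ are independent, $D\ne0$ is block diagonal, $D'=eD$ and $ZDZ'=0$. The prime denotes the plain transpose. Split these pairs into finitely many constructible sets according to the ranks $k_g$ of the blocks of $D$ and $j=\rank ZD$. Put $k=\sum k_g$ and $s=r-j$.

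The matrices $D$ with given ranks form a variety of dimension $\frac12\sum k_g(2n_g+e-k_g)$. Fix such a $D$ and write $D=TJT'$, with $T$ an $n\times k$ matrix of rank $k$ and $J=eJ'$ invertible. Then $Z\mapsto ZT$ is a linear surjection, and $ZDZ'=0$ says that the $j$-dimensional row space of $ZT$ is isotropic for $J$. In particular $k_1\le j\le k/2$. The isotropic $j$-planes form a variety of dimension $j(k-j)-j(j+e)/2$, and the matrices with a given row space have dimension $rj$. The admissible $Z$ therefore have codimension at least $s(k-j)+j(j+e)/2$. We show that
\begin{equation}\label{count}
\sum_gk_g(2n_g+e-k_g)\le2s(k-j)+j(j+e).
\end{equation}
We use $sk\le2s(k-j)$ and the inequality $t(2a+e-t)\le a_+(a_++e)$, valid for integers $a$ and $t\ge0$.

Suppose first that $s\ge2n_2$. The terms with $g\ge2$ are at most $2n_2k_g$. Since $n_1\le j+s-n_2$, the first term is at most $j(j+e)+2(s-n_2)k_1$. The total is at most
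\[
j(j+e)+2n_2k+2(s-2n_2)k_1\le j(j+e)+sk .
\]
Suppose next that $s<2n_2$. Take $\sigma=s/2$ if $s$ is even and $\sigma=(s+e)/2$ if $s$ is odd. By \eqref{arith}, the left side of \eqref{count} is at most $2\sigma k+\rho(\rho+e)$. For even $s$ this is $sk+j(j+e)$. For odd $s$ it is $(s+e)k+j(j-e)$, which is smaller than the right side of \eqref{count} by $(s-e)(k-2j)\ge0$.

By \eqref{count}, each set of pairs has dimension at most $rn$. Since $D$ can be rescaled, its image under $(Z,D)\mapsto Z$ has dimension at most $rn-1$. Hence some real $Z$ of rank $r$, with independent columns in $\cT_1$, avoids all these images. Splitting $D$ into symmetric and skew-symmetric parts shows that $ZDZ'\ne0$ for every nonzero $D\in\cD$. By \eqref{form}, $A$ is invertible when the columns of $W$ span $\ker Z$. As $\det A$ is a rational function of $W$, it is nonzero almost everywhere.

\subsection{Proof of Theorem \ref{t2}(a)}

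\emph{Step 1: reduction to large clusters.} Merging clusters enlarges $\cD$, so it can only lower $\lambda_{\min}(A)$. For small $\tau>0$, merge the clusters smaller than $\tau n$ into groups with sizes in $[\tau n,2\tau n)$, and attach the fewer than $\tau n$ remaining observations to any other cluster. This raises $n_1+n_2$ by at most $6\tau n$ and $L$ by at most $4\tau n^2$. After choosing $\tau$ and reducing $\epsilon$, we may therefore assume
\[
n_G\ge3\epsilon n,\qquad1\le K\le K^*-3\epsilon n .
\]
In particular $G\le C$. (If $K=0$, then $A=I$.)

\emph{Step 2: holding out rows.} Fix $\mathcal I\subset\cT_1$ with $\lceil\epsilon n\rceil$ elements, and let $\Gamma$ consist of these rows of $W$. Let $M_-$ be the annihilator for the sample without $\mathcal I$. Let $W_o$ and $M_o$ be the controls and annihilator for the sample without $\cT_1$, and let $W_o^+$ be the pseudoinverse. We pad these matrices with zeros, so that $M_-=M_-M$ and $M_o=M_oM$.

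At least $K+3\epsilon n$ rows lie outside any two clusters. By Lemma \ref{l1}(c), w.p.a.1 each such submatrix has least singular value at least $c\sqrt n$. Hence $\|W_o^+\|\le C/\sqrt n$. If $a$ is supported on $\cT_g$ with $g\ge2$, then $\|a-W_ob\|\ge c\sqrt n\|b\|$ and $\|a\|\le\|a-W_ob\|+C_0\sqrt n\|b\|$ for every $b$. The same argument applies to $W$ and $\cT_1$. Thus
\begin{equation}\label{blocks}
\|M_oE_ga\|\ge c\|E_ga\|\quad(g\ge2),\qquad\|ME_1a\|\ge c\|E_1a\| .
\end{equation}

Let $\delta>0$ be a small constant, chosen below. Deleting $\mathcal I$ lowers $K^*$ by at most $|\mathcal I|$, so Lemma \ref{l2} applies to the remaining sample. Take the span of the eigenvectors of its matrix $A$ with eigenvalues below $\eta^2$, set the first block of each element to zero, and call the resulting space $\cH$. Then $\dim\cH\le\delta n^2$ w.p.a.1. Define $\Phi(B)=c\sqrt n\,W_o^+BM_o$, with $c$ small enough that $\|\Phi(B)\|_F\le\|B\|_F$. Both $\cH$ and $\Phi$ depend only on the rows outside $\mathcal I$, on which we now condition. The events used below do not depend on $D$.

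\emph{Step 3: three inequalities.} Let $D\in\cD$, $B=D-E_1DE_1$ and $\zeta=\|MDM\|_F$. Since $\|M_-DM_-\|_F\le\zeta$,
\begin{equation}\label{i1}
\mathrm{dist}(B,\cH)\le\zeta/\eta .
\end{equation}
Let $R$ be the matrix formed by rows $\mathcal I$ of the identity, minus $\Gamma W_o^+$. Then $RW=0$, so $R=RM$, and $\|R\|\le C$. The matrix $DM_o=BM_o$ vanishes on the rows in $\cT_1$, so $-\Gamma W_o^+BM_o=RDM_o=R(MDM)M_o$. Hence
\begin{equation}\label{i2}
\|\Gamma\Phi(B)\|_F\le C\sqrt n\,\zeta .
\end{equation}
Finally $BM_o=M_oDM_o+W_oW_o^+BM_o$, so for every projection $Q$,
\begin{equation}\label{i3}
\|BM_oQ\|_F\le\zeta+C\|\Phi(B)Q\|_F .
\end{equation}

\emph{Step 4: $B$ is concentrated on a small subspace.} Put $\omega=\zeta/\eta+\delta^{1/4}\|B\|_F$. Apply Lemma \ref{l4} to the projection of $B$ on $\cH$. With \eqref{i1} and \eqref{i2} this gives $\|\Phi(B)F^\perp\|_F\le C\omega$. Then \eqref{i3} gives $\|BM_oF^\perp\|_F\le C\omega$.

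For $g\ge2$ let $R_g=(E_gM_oE_g)^+$. By \eqref{blocks}, $\|R_g\|\le C$ and
\begin{equation}\label{recover}
B=\sum_{g\ge2}E_gBM_oR_g .
\end{equation}
Let $\bar F$ project on the sum of the column spaces of the matrices $R_gF$. Its rank is at most $G\sqrt\delta\,n$, and it does not depend on $\Gamma$ or $D$. Since $FR_g\bar F^\perp=0$, \eqref{recover} yields $\|B\bar F^\perp\|_F\le C\omega$. The transpose $D'$ has the same value of $\omega$, so also
\[
\|\bar F^\perp B\|_F\le C\omega .
\]

\emph{Step 5: conclusion.} It follows that $\Phi(B)$ is within $C\omega$ of $\Phi(\bar FB)$, whose columns lie in the column space of $W_o^+\bar F$. For small $\delta$, Lemma \ref{l1}(b) applies to that space. Together with \eqref{i2} it gives
\[
\|\Phi(B)\|_F\le Cn^{-1/2}\|\Gamma\Phi(B)\|_F+C\omega\le C\omega .
\]
By \eqref{recover} and \eqref{i3} with $Q=I$,
\[
\|B\|_F\le C\zeta/\eta+C\delta^{1/4}\|B\|_F .
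\]
The constant does not depend on $\delta$. Fix $\delta$ with $C\delta^{1/4}\le1/2$, which also fixes $\eta$. Then $\|B\|_F\le C\zeta$. By \eqref{blocks}, $\|D-B\|_F\le C\|M(D-B)M\|_F\le C(\zeta+\|B\|_F)$. So w.p.a.1, $\|D\|_F\le C\|MDM\|_F$ for all $D\in\cD$, and \eqref{form} completes the proof.

\subsection{Proof of Theorem \ref{t2}(b)}

By Lemma \ref{l1}(c), w.p.a.1 $\|Wb\|\ge c\sqrt n\|b\|$ for all $b$. If $K>K^*$, then $n_1+n_2>r$ or $L>r^2$. Since $n\ge r$, \eqref{C} fails and $A$ is singular. Passing to subsequences leaves two cases. Let $\xi$ be the last column of $W$.

Suppose that $0\le r-n_1-n_2=o(n)$. The submatrix $\tilde W$ of rows outside $\cT_1\cup\cT_2$ has $K+o(n)$ rows. There is $b$ with $\|b\|\ge1$ and $\|\tilde Wb\|=o_p(\sqrt n)$. Indeed, if the first $K-1$ columns are dependent, take a null vector. Otherwise regress the last column on them, which leaves an expected residual sum of squares of $o(n)$. Put $a=Wb/\|Wb\|$ and $a_g=E_ga$. Then $\|a_1\|^2+\|a_2\|^2=1-o_p(1)$ and $\|Ma_1+Ma_2\|=o_p(1)$. So $D=a_1a_1'-a_2a_2'$ has $\|D\|_F^2\ge1/2-o_p(1)$ and $\|MDM\|_F=o_p(1)$.

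Suppose instead that $0\le r^2-L=o(n^2)$. Condition on the first $K-1$ columns, and let $M_0$ be their annihilator, which has rank $r+1$ w.p.a.1. If $D\mapsto M_0DM_0$ is not injective on $\cD$, then $A$ is singular. Otherwise $\{M_0DM_0:D=D'\in\cD\}$ has codimension $\{(r+1)(r+2)-L-n\}/2=o(n^2)$ among the symmetric matrices $B=M_0BM_0$, and it contains $M_0$. Each element $B_i$ of an orthonormal basis of its complement has trace zero, so $\E(\xi'B_i\xi)^2\le C$. Hence some $D\in\cD$ satisfies
\[
\|M_0DM_0-M_0\xi\xi'M_0\|_F=o_p(n).
\]
By (F1), $\|D\|_F\ge\|M_0\xi\|^2-o_p(n)\ge cn$ w.p.a.1. Since $MM_0=M$ and $M\xi=0$, we also have $\|MDM\|_F=o_p(n)$.

\subsection{Proof of Corollary \ref{cor}}

Condition on $(x,W)$, with $\|\kappa\|\le C$. Put $v=\hat v/\|\hat v\|$ and $B=M\{\kappa\bd(vv')\}M$. Then $B$ is symmetric, $\bd(B)=\bd(vv')$, and $\|B\|_F^2\le\|\kappa\|h_n$ by \eqref{form}. We have $\CR/\Sigma=\hat u'B\hat u/v'\Omega v$. Since $\hat u=Mu-vv'u$,
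\[
\hat u'B\hat u=\sum_g(v_g'u_g)^2+\sum_{g\ne g'}u_g'B_{gg'}u_{g'}-2(v'u)(v'Bu)+(v'u)^2v'Bv .
\]
The first term has mean $v'\Omega v\ge c$ and variance at most $Ch_n$. The second is a sum of uncorrelated terms over unordered pairs, with second moment at most $C\|B\|_F^2$. Assumption \ref{a3} implies $\E(a'u)^4\le C\|a\|^4$, so the last two terms obey the same bound. This proves the inequality. Finally $\sum_g\E(v_g'u_g)^4\le Ch_n$, so Lyapunov's theorem applies to $v'u=\|\hat v\|(\hat\beta-\beta)$.

\subsection{Proof of Theorem \ref{t3}}

Here $L=O(n)$ and $K^*/n\to1$, so $\|\kappa\|\le C$ w.p.a.1. Let $W_{-i}$ omit row $i$, and put $T_i=W_{-i}(W_{-i}'W_{-i})^{-1}$. The Sherman--Morrison formula gives $(M_{ki})_{k\ne i}=-M_{ii}T_iw_i$. By Lemma \ref{l1}(c), $\max_i\|T_i\|\le C/\sqrt n$ w.p.a.1. Given such a $T_i$, which is independent of $w_i$, we have $\E\|T_iz\|_4\le(3n\|T_i\|^4)^{1/4}\le Cn^{-1/4}$. Apply (F5) with $\mathcal S=\{T_i's:\|s\|_{4/3}\le1\}$ and $t=n^{1/4}$, and note that an intercept adds at most $\|T_i\|$ to $\|T_iw_i\|_4$. A union bound yields
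\[
\max_i\sum_{k\ne i}M_{ik}^4=O_p(1/n).
\]

Write $A=A_0+A_1$, where $A_0$ consists of the diagonal blocks $M_{gg}\otimes M_{gg}$. These blocks have bounded order and eigenvalues at least $\lambda_{\min}(A)$, so $\|A_0^{-1}\|_\infty=O_p(1)$. Row $(i,j)$ of $A_1$ has entries $M_{ik}M_{jl}$, where $k,l$ share a cluster other than that of $i,j$. Its squared length is at most $n_1\max_i\sum_{k\ne i}M_{ik}^4$. Hence $\|A_1\kappa\|_\infty\le\sqrt L\,\|\kappa\|\,O_p(n^{-1/2})=O_p(1)$. The result follows from $\kappa=A_0^{-1}(I-A_1\kappa)$.

\section{Proofs of Technical Lemmas}\label{sC}

\subsection{Proof of Lemma \ref{l1}}

(a) Replacing $U$ by $U(U'U)^{-1/2}$ can only decrease $\|\Gamma U\|_F$, so assume $U'U=I_q$. Let $U_1$ be $U$ with the row for the intercept, if there is one, set to zero. Then $\Gamma U$ is an affine function of the noise. Its linear part has operator norm at most one and Frobenius norm $\sqrt k\|U_1\|_F$. Fix a small constant $\theta\le1/2$. If $\|U_1\|_F\ge\theta\sqrt q$, use (F1). Otherwise $q=1$, because $\|U_1\|_F^2\ge q-1$. In that case $\|\Gamma\|\le C_0\sqrt n$ implies $\|\Gamma U\|\ge\sqrt{k(1-\theta^2)}-C_0\theta\sqrt n>c\sqrt n$.

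(b) Apply (a) with $q=1$ to a net of small constant mesh on the unit sphere of the subspace. In dimension $d$ the net has at most $C^d$ points.

(c) Split $\Gamma$ into $\Gamma_1$, with $K+\lfloor\epsilon n/2\rfloor$ rows, and the rest, $\Gamma_2$. By (F1), with probability at least $1-Ce^{-cn}$, each random column of $\Gamma_1$ is at distance at least $c\sqrt n$ from the span of the other random columns. For the matrix of these columns, the sum of the inverse squared singular values equals the sum of the inverse squared distances, so it is at most $C$. Hence $\Gamma_1$ has at most $C\theta^2n+1$ singular values below $\theta\sqrt n$. For a small constant $\theta$, (b) applies to $\Gamma_2$ on the span of the corresponding right singular vectors. Write $a=a_0+a_1$, with $a_0$ in that span and $a_1$ orthogonal to it. Then $\theta\sqrt n\|a_1\|\le\|\Gamma_1a\|$ and $c\sqrt n\|a_0\|\le\|\Gamma_2a\|+C_0\sqrt n\|a_1\|$.

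\subsection{Proof of Lemma \ref{l2}}

\emph{Step 1: rounding.} We may assume $K\ge1$, and we have $G\le1/\epsilon$. Fix a large integer $m$ and put
\[
N=\lfloor n/m\rfloor,\qquad m_g=\lfloor n_g/N\rfloor,\qquad p=\lceil K/N\rceil,\qquad\ell=\sum m_g^2 .
\]
Keep $m_gN$ observations in cluster $g$, and append $pN-K$ independent standard normal controls. The new annihilator, padded with zeros, projects on a subspace of the range of $M$. The elements of $\cD$ supported on the retained observations have codimension at most $2n^2/m$. By \eqref{form} and the min--max principle, the number of eigenvalues below $\eta^2$ in the original problem exceeds that in the new one by at most $2n^2/m$. Moreover,
\[
\sum m_g-p\ge\max\{m_1+m_2,\sqrt\ell\}+\epsilon m-G-1,\qquad\sum m_g\le\sqrt{G\ell}.
\]
So for large $m$, the sizes $m_g$ with $p$ controls satisfy \eqref{C}. For fixed $m$ only finitely many patterns $(m_1,\dots,m_G;p)$ occur. It therefore suffices to treat $n_g=m_gN$ and $K=pN$, for one fixed pattern that satisfies \eqref{C}. In the rest of this proof, constants may depend on the pattern.

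\emph{Step 2: linearization.} For a real or complex $n\times K$ matrix $V$ define
\[
\cL_V(D,X,Y)=D+VX+YV',
\]
where $D$ is block diagonal, $X$ is $K\times n$, $Y$ is $n\times K$, and the prime is the plain transpose. Put $\varrho=L+2nK-K^2$ and take $V=W/\sqrt N$. The map $(X,Y)\mapsto VX+YV'$ has range $\{B:MBM=0\}$ and a kernel of dimension at least $K^2$. Suppose that $A$ has $d$ eigenvalues below $\eta^2$. The triples with $D$ in the span of their eigenvectors and $VX+YV'=MDM-D$ form a space of dimension at least $d+K^2$, on which $\cL_V$ has norm at most $\eta$. Therefore, with $s_i$ denoting singular values in decreasing order,
\begin{equation}\label{lin}
d\le\varrho-\#\{i:s_i(\cL_V)>\eta\}.
\end{equation}

\emph{Step 3: a determinant bound.} By Theorem \ref{t1} there is a real design $V_*$ for the sizes $m_g$, of rank $p$ and with $\|V_*\|_F=1$, whose matrix $A$ is invertible. Then $\cL_{V_*}$ has rank $\varrho_*=\varrho/N^2$. Choose a nonzero minor $f_*$ of order $\varrho_*$ in the standard coordinates, and let $b$ be the number of its columns that belong to $X$ or $Y$. Replacing each coordinate by the corresponding $N\times N$ block selects a minor $f(V)$ of $\cL_V$ of order $\varrho$. It is a homogeneous polynomial in $V$ of degree $bN^2$. Left or right multiplication of an $N\times N$ block by $Z$ or $Z'$ has determinant $(\det Z)^N$, so
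\[
|f(V_*\otimes Z)|=|f_*|^{N^2}|\det Z|^{bN}.
\]

Let $\tilde V$ be $W^0/\sqrt N$ plus a matrix of independent circular complex Gaussian entries of variance $1/N$. Projecting the array of noise blocks on $V_*$ gives $\tilde V=V_*\otimes Z+R$, where $Z$ is an $N\times N$ matrix of such entries and $R$ is independent of $Z$. The polynomial $t\mapsto f(tV_*\otimes Z+R)$ has leading coefficient $f(V_*\otimes Z)$. By Jensen's formula, the average of its log modulus over $|t|=1$ is at least the log modulus of that coefficient. Since $tZ$ has the same law as $Z$ when $|t|=1$,
\[
\E\log|f(\tilde V)|\ge N^2\log|f_*|+bN\,\E\log|\det Z|\ge-CN^2 .
\]
The last step uses that $|\det Z|^2$ is a product of independent variables $\chi_i/N$, $i\le N$, where $\chi_i$ is Gamma with shape $i$ and $\E\log\chi_i\ge\log i-1$.

On the other hand, $|f(\tilde V)|\le\prod_{i\le\varrho}s_i(\cL_{\tilde V})$ and $s_1(\cL_{\tilde V})\le1+2\|\tilde V\|$, with $\E\|\tilde V\|\le C$. Taking logarithms gives, for $\eta<1/2$,
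\begin{equation}\label{few}
\E\,\#\{i:s_i(\cL_{\tilde V})\ge2\eta\}\ge\varrho-\frac{CN^2}{\log(1/(2\eta))} .
\end{equation}

\emph{Step 4: return to the real design.} With $Q=VV^*$, where the star is the conjugate transpose, the matrix of $\cL_V\cL_V^*$ is
\[
\sum_gE_g\otimes E_g+I\otimes Q+Q\otimes I .
\]
The normalized trace of each of its powers is a fixed polynomial in normalized traces of words in $Q,E_1,\dots,E_G$. Embed the noise as the off-diagonal corner of a Wigner matrix of order $n+K$, and replace $W^0/\sqrt N$ by its symmetric dilation. Adding noise to an intercept is a rank-one change whose norm is bounded w.p.a.1, so it does not affect the limits of these traces. Every subsequence has a further subsequence along which the nonrandom matrices have a joint limit distribution. Along it, by (F4), the spectral distributions of $\cL_V\cL_V^*$ and $\cL_{\tilde V}\cL_{\tilde V}^*$ have the same limiting moments. Their supports are bounded w.p.a.1, so they converge weakly in probability to the same nonrandom law.

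By the portmanteau theorem, \eqref{few} and \eqref{lin} give $d\le CN^2/\log(1/(2\eta))+o_p(N^2)$. The constant does not depend on the subsequence. Choosing $m$ large and then $\eta$ small proves the lemma.

\subsection{Proof of Lemma \ref{l3}}

Fix $t>0$. For each integer $i\ge1$, use (F3) to cover the Euclidean ball of radius $t\sqrt i/w$ by at most $e^{Ci}$ $p$-balls of radius $t$. Call their centers $t$-centers, and give them cost $(C+1)i$. The sum of $e^{-\text{cost}}$ over all $t$-centers is at most one. Every point $Y$ is within $p$-distance $t$ of a $t$-center of cost at most $C(1+w^2\|Y\|^2/t^2)$.

Put $t_j=2^{-j}$ for all integers $j$. Let $\pi(B,t)$ be the point of least Euclidean norm in the closed convex set $\{Y:p(Y-B)\le t\}$. Set $\cN_0=\{0\}$ and $H_0=0$. The family $\cN_{j+1}$ is indexed by pairs $(b,\nu)$, with $b\in\cN_j$ and $\nu$ a $t_{j+2}$-center. The corresponding point is $\pi(b,t_{j-1})+\nu$, and its cost is $H_j(b)$ plus the cost of $\nu$. The summability condition holds by induction.

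Given $B$, let $\phi(t)=\|\pi(B,t)\|^2$, a nonincreasing function with values in $[0,1]$. Take $B_0=0$, and suppose that $p(B-B_j)\le t_j$. Put $Y=\pi(B,t_{j+2})$ and $Y_0=\pi(B_j,t_{j-1})$. Then $p(Y-B_j)\le t_{j-1}$ and $p(Y_0-B)\le t_{j-2}$. The minimizing property of $Y_0$ gives
\[
\|Y-Y_0\|^2\le\|Y\|^2-\|Y_0\|^2\le\phi(t_{j+2})-\phi(t_{j-2})=:\Delta_j .
\]
Choose a $t_{j+2}$-center $\nu$ for $Y-Y_0$ as above, and set $B_{j+1}=Y_0+\nu$. Then $p(B-B_{j+1})\le t_{j+1}$, and the cost rises by at most $C(1+4^jw^2\Delta_j)$. Since $\sum_j\Delta_j\le4$,
\[
\sum_j4^{-j}H_j(B_j)\le C\sum_j(4^{-j}+w^2\Delta_j)\le Cw^2 .
\]

\subsection{Proof of Lemma \ref{l4}}

\emph{Step 1: exceptional directions.} Let $X=\Phi(z)$, with $z$ standard Gaussian in $\cH$. Let $F_0$ and $F$ project on the eigenspaces of $\E XX'$ and $\E X'X$, respectively, with eigenvalues above $\sqrt\delta\,n$. Both matrices have trace at most $\delta n^2$, so both projections have rank at most $\sqrt\delta\,n$. Put $\Psi(B)=F_0^\perp\Phi(B)F^\perp$. The Gaussian matrix $\Psi(z)$ has $\sigma^2\le\sqrt\delta\,n$ and $\nu\le1$ in the notation of (F2). So for $n\ge n_0(\delta)$, Lemma \ref{l3} applies to $p(B)=\|\Psi(B)\|$ with $w=C\delta^{1/4}\sqrt n$.

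\emph{Step 2: a small-ball bound.} Let $\mathcal G$ be the event that $\|\Gamma\|\le C_0\sqrt n$ and $\|\Gamma F_0a\|\ge c\sqrt n\|F_0a\|$ for all $a$. By Lemma \ref{l1}(b) it has probability at least $1-Ce^{-cn}$. Let $\bar\Gamma$ be the residual from regressing $\Gamma$ on the columns of $\Gamma F_0$, so that $\bar\Gamma F_0=0$.

Fix $U\in\mathbb R^{K\times q}$ with $U'U=I_q$ and $F_0U=0$. On $\mathcal G$ we have $\bar\Gamma U=\Gamma(U+Y)$ for some $Y=F_0Y$ with $\|Y\|_F\le C\sqrt q$. The set of such $Y$ has a net of mesh $c\sqrt q$, for any small constant $c$, with at most $\exp(C\sqrt\delta\,nq)$ points. Each of them satisfies $(U+Y)'(U+Y)\succeq I_q$. For small $\delta$, Lemma \ref{l1}(a) and a union bound give constants $c_1,c_2>0$ with
\begin{equation}\label{sb}
\Prob\big[\mathcal G,\ \|\bar\Gamma U\|_F\le c_1\sqrt{nq}\big]\le2e^{-2c_2nq}.
\end{equation}

\emph{Step 3: a union bound over all scales.} Put $\Lambda=4C_0/c_1$. For $b\in\cN_j$, let $U_{j,b}$ collect the left singular vectors of $\Psi(b)$ with singular values at least $\Lambda2^{-j}$, and let $q_{j,b}$ be their number. Apply \eqref{sb} to the pairs $(j,b)$ with $q_{j,b}\ge1$ and $H_j(b)+j\le c_2nq_{j,b}$. The failure probabilities sum to at most $2e^{-c_2n}\sum_{j,b}e^{-H_j(b)-j}\le4e^{-c_2n}$. Hence, with probability at least $1-Ce^{-cn}$, $\mathcal G$ holds and
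\begin{equation}\label{all}
\|\bar\Gamma U_{j,b}\|_F^2\ge c_1^2nq_{j,b}-(c_1^2/c_2)\{H_j(b)+j\}\qquad\text{for all }j,b,
\end{equation}
because the right side is nonpositive for the remaining pairs.

\emph{Step 4: summing the scales.} Let $\|B\|=1$, take $B_j$ from Lemma \ref{l3}, and write $U_j$ and $q_j$ for the objects attached to $(j,B_j)$. Let $P_j$ project on the left singular vectors of $\Psi(B)$ with singular values above $2^{-j}$. Then $\|P_j^\perp\Psi(B_j)\|\le2^{1-j}$, so $\|P_j^\perp U_j\|\le2/\Lambda$. By \eqref{all},
\[
\|\bar\Gamma P_j\|_F^2\ge\|\bar\Gamma P_jU_j\|_F^2\ge\tfrac12\|\bar\Gamma U_j\|_F^2-\frac{4C_0^2nq_j}{\Lambda^2}\ge\tfrac14c_1^2nq_j-C\{H_j(B_j)+j\}.
\]
By Weyl's inequality, $q_j$ is at least the number of singular values of $\Psi(B)$ that are at least $(\Lambda+1)2^{-j}$. All of these singular values are at most one. Summing over $j$ therefore gives
\[
\sum_j4^{-j}q_j\ge\frac{\|\Psi(B)\|_F^2}{4(\Lambda+1)^2},\qquad\sum_j4^{-j}P_j\preceq\tfrac43\Psi(B)\Psi(B)' .
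\]
Combining the last two displays with Lemma \ref{l3},
\[
\|\bar\Gamma\Psi(B)\|_F^2\ge cn\|\Psi(B)\|_F^2-C\sqrt\delta\,n .
\]
Since $\bar\Gamma\Psi(B)=\bar\Gamma\Phi(B)F^\perp$, it follows that $\|\Psi(B)\|_F\le Cn^{-1/2}\|\Gamma\Phi(B)\|_F+C\delta^{1/4}$. Finally, on $\mathcal G$,
\[
c\sqrt n\|F_0\Phi(B)F^\perp\|_F\le\|\Gamma F_0\Phi(B)F^\perp\|_F\le\|\Gamma\Phi(B)\|_F+C_0\sqrt n\|\Psi(B)\|_F .
\]
The lemma follows from $\Phi(B)F^\perp=\Psi(B)+F_0\Phi(B)F^\perp$ and homogeneity.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Amsel, N., P. Avi, T. Chen, F. D. Keles, C. Hegde, C. Musco, C. Musco and D. Persson (2025). Query efficient structured matrix learning. arXiv preprint.

Anatolyev, S. and C. F. Ng (2026). Many covariate and cluster robust estimation and inference.

Anderson, G. W., A. Guionnet and O. Zeitouni (2010). \emph{An Introduction to Random Matrices}. Cambridge University Press.

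Bandeira, A. S., M. T. Boedihardjo and R. van Handel (2023). Matrix concentration inequalities and free probability. \emph{Inventiones Mathematicae} 234.

Bhaskara, A., E. Evert, V. Srinivas and A. Vijayaraghavan (2024). New tools for smoothed analysis: least singular value bounds for random matrices with dependent entries. \emph{Proceedings of STOC}.

Boot, T., G. Niccodemi and T. Wansbeek (2023). Unbiased estimation of the OLS covariance matrix when the errors are clustered. \emph{Empirical Economics}. arXiv:2206.09644.

Carlini, E., M. V. Catalisano and A. V. Geramita (2009). Subspace arrangements, configurations of linear spaces and the quadrics containing them. arXiv:0909.3802.

Cattaneo, M. D., M. Jansson and W. K. Newey (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{Journal of the American Statistical Association} 113.

Chen, Y. (2026). Covariance identification from regression residuals. arXiv:2610.41722.

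D'Adamo, R. (2018). Cluster-robust standard errors for linear regression models with many controls. arXiv:1806.07314.

Dobriban, E. and W. J. Su (2018). Robust inference under heteroskedasticity via the Hadamard estimator. arXiv:1807.00347.

Hartley, H. O., J. N. K. Rao and G. Kiefer (1969). Variance estimation with one unit per stratum. \emph{Journal of the American Statistical Association} 64.

Jing, B. and A. Mikusheva (2026). Variance estimation with multi-way clustering and many regressors. arXiv:2612.28905.

Koles\'ar, M., P. Min, W. Wang and Y. Zhang (2026). Cluster-robust inference for quadratic forms. arXiv:2602.13537.

Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.

Liang, K.-Y. and S. L. Zeger (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika} 73.

L\"uck, W. (1994). Approximating $L^2$-invariants by their finite-dimensional analogues. \emph{Geometric and Functional Analysis} 4.

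Rao, C. R. (1970). Estimation of heteroscedastic variances in linear models. \emph{Journal of the American Statistical Association} 65.

Rudelson, M. and R. Vershynin (2013). Hanson--Wright inequality and sub-gaussian concentration. \emph{Electronic Communications in Probability} 18.

Talagrand, M. (2014). \emph{Upper and Lower Bounds for Stochastic Processes}. Springer.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\endgroup
\end{document}
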